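# Every symmetric angular distribution from a single copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadsworth, Tawn, Davison and Elton unify the two classes of bivariate extremal dependence by assuming that, in suitable common margins, the angle of a random vector becomes independent of its radius as the radius grows. We ask which angular limits one copula can produce when the margins are free. For exchangeable light-tailed pairs with a strictly convex gauge function, subject to regularity conditions on the tail, the answer is every symmetric distribution on the unit interval. This covers the Gaussian copula with positive correlation, and the required change of margins is smooth and asymptotic to the identity. The conditions allow the density to contain an angle-dependent factor that is uniformly slowly varying in the radius. This allowance is sharp on the scale of powers: for each $\varepsilon>0$, a factor $r^{-\varepsilon}$ on one sector gives a copula for which no common margins and no norm yield an angular limit with full support.

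**Keywords:** angular distribution, asymptotic independence, copula, extreme value theory, gauge function, marginal transformation.

## 1 Introduction

A description of extremal dependence should reflect the copula of a random vector, and not the scale on which its components are recorded. The coefficient
$$\chi=\lim_{u\to1}\mathsf P\{F_1(Z_1)>u\mid F_2(Z_2)>u\}$$
of a pair $(Z_1,Z_2)$ with continuous margins $F_1,F_2$ has this property. It separates asymptotic dependence, $\chi>0$, from asymptotic independence, $\chi=0$. The classical spectral measure also depends only on the copula, but it is the same for all asymptotically independent pairs.

Wadsworth et al. (2017) obtain a non-trivial angular limit in both classes by leaving the margins free. Let $F$ be a distribution on $(0,\infty)$, and put $(X,Y)=[F^{-1}\{F_1(Z_1)\},F^{-1}\{F_2(Z_2)\}]$. Let $g$ be a *gauge*, that is, a continuous function on $[0,\infty)^2$ which is homogeneous of order one and positive away from the origin. Every norm is a gauge. With
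$$R=g(X,Y),\qquad W=X/(X+Y),$$
their assumption is that, for some $F$, some norm $g$ and some $a(r)>0$,
$$\mathsf P\{W\le w,\ R>r+a(r)z\mid R>r\}\to J(w)(1+\lambda z)_+^{-1/\lambda},\qquad z\ge0, \tag{1.1}$$
at continuity points of $J$, as $r$ increases to the upper endpoint of $R$. They require $J$ to be non-degenerate with mass in $(0,1)$; we allow any $J$ unless stated otherwise. They describe the extremal dependence by the triple $(\lambda,g,J)$. In their Section 3.2 they observe that the triple is not unique, and give parametric families of limits that arise from one copula.

This leaves two questions: how much does the copula restrict $J$, and how large a departure from (1.1) can be repaired by changing the margins? Proposition 1 answers the first for a class of exchangeable copulas with strictly convex gauge. Even with $\lambda$ and $g$ held fixed, the only restriction on $J$ is symmetry about $1/2$. For instance, let $(Z_1,Z_2)$ be standard Gaussian with correlation in $(0,1)$, and let $J$ be any symmetric distribution. Then there is a smooth increasing $h>0$, with $h(z)-z$ and all its derivatives tending to zero as $z\to\infty$, such that $\{h(Z_1),h(Z_2)\}$ satisfies (1.1) with the Mahalanobis norm and limit $J$.

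Proposition 1 also shows that, in this class, the margins can compensate for an imbalance between angles that is slowly varying in the radius. Proposition 2 is the matching lower bound. An imbalance of order $r^{-\varepsilon}$, however small $\varepsilon$ is, can exclude a fully supported $J$ for every $F$ and every gauge.

Section 2 reviews related work. Section 3 states Proposition 1 and gives examples from both dependence classes. Section 4 contains the lower bound and shows that strict convexity cannot be dropped. Section 5 discusses the results, and the proofs are in Appendix A.

## 2 Existing work on margins and angular limits

When $\lambda>0$, convergence (1.1) is multivariate regular variation, and $J$ is determined by the copula, $\lambda$ and $g$ (Resnick, 1987, Chapter 5). For $\lambda=0$, Wadsworth et al. (2017, Examples 2 and 3) verify (1.1) for several families. In each case they choose particular margins and calculate the resulting angular density. Engelke et al. (2019) go in the opposite direction, deriving dependence coefficients from an exact factorization into radius and angle.

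Later work has mostly fixed exponential or Laplace margins. The gauge then describes the limiting shape of scaled samples and determines several dependence summaries (Nolde and Wadsworth, 2022), and it has become a basis for inference (Wadsworth and Campbell, 2024; Leonelli and Gamerman, 2026). The work closest to ours is that of Mackay and Jonathan (2023). They ask when polar coordinates can be chosen to make radius and angle asymptotically independent, and they compare Laplace, long-tailed and short-tailed margins. Here we range over all common margins, and those that produce new limits lie outside the usual families.

Balkema et al. (2012) prove a sensitivity result of a different kind. They perturb the dependence structure so as to change the light-tailed limit shape while keeping the heavy-tailed limit. We keep both the copula and the limit shape fixed.

Our construction uses the principle, familiar from homogenization (Tartar, 1979), that oscillations survive in the limit of a nonlinear functional through their local distribution. For independent variables, Lukacs (1955) characterized exact independence of $X+Y$ and $W$, and Lehtomaa (2015) studied limits of $W$ given a large sum. We adapt the argument of Lukacs in Section 4.2.

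## 3 Attainable limits

### 3.1 Conditions

Let $(X_0,Y_0)$ be positive variables with continuous margins, and let $g$ be a gauge. Write $R_0=g(X_0,Y_0)$, $W_0=X_0/(X_0+Y_0)$ and $k(w)=g(w,1-w)$. The point of the unit arc $\{g=1\}$ with angle $w$ is $(w_1,w_2)=(w,1-w)/k(w)$. A distribution on $[0,1]$ is *symmetric* if it is invariant under $w\mapsto1-w$. Throughout, $c$ and $C$ denote positive constants whose values may change.

**Condition 1** (Symmetry). The pair $(X_0,Y_0)$ is exchangeable, and $g(x,y)=g(y,x)$.

**Condition 2** (Curvature). The function $k$ is strictly convex.

**Condition 3** (Tail). There are $\beta\in\mathbb R$, a symmetric distribution $J_0$ with support $[0,1]$, and a measurable function $\ell(r,w)=\ell(r,1-w)>0$ with the following properties. On $(r,\infty)\times[0,1]$, the law of $(R_0,W_0)$ differs from the measure
$$s^\beta e^{-s}\ell(s,w)\,\mathrm ds\,J_0(\mathrm dw) \tag{3.1}$$
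by $O(r^{\beta-c}e^{-r})$ in total variation. The function $\log\ell$ is bounded on each set $[1,r]\times[0,1]$, and $\ell(tr,w)/\ell(r,w)\to1$ as $r\to\infty$, uniformly in $t\in[1,2]$ and $w\in[0,1]$.

**Condition 4** (Spread). For every Borel set $E$, with Lebesgue measure $|E|$,
$$J_0(E)+J_0\{w:w_1\in E\}\le C|E|^c.$$

By Hölder's inequality, Condition 4 holds if $w$ and $w_1$ have densities in $L^p$ under $J_0$, for some $p>1$. No continuity of $\ell$ in $w$ is required. The pair $(X_0,Y_0)$ need not itself satisfy (1.1), since the ratios $\ell(r,w)/\ell(r,w')$ may oscillate without bound.

### 3.2 Main result

**Proposition 1.** *Assume Conditions 1–4, and let $J$ be any symmetric distribution on $[0,1]$. Then there is a smooth increasing bijection $T(x)=x+\delta(x)$ of $(0,\infty)$, with*
$$0\le\delta(x)=o(\log x),\qquad \delta^{(m)}(x)=O(x^{-2m/3})\quad(m\ge1),\qquad x\to\infty, \tag{3.2}$$
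*such that $(X,Y)=\{T(X_0),T(Y_0)\}$ satisfies (1.1) with gauge $g$, $\lambda=0$, $a\equiv1$ and limit $J$. If $\log\ell$ is bounded, $\delta$ can be chosen eventually smaller than any prescribed function tending to infinity.*

Under Condition 1, every limit obtained with common margins and the gauge $g$ is symmetric. Proposition 1 therefore identifies the set of these limits exactly.

The idea of the proof is as follows. Displacing a distant point with angle $w$ by a vector $v\ge0$ changes its radius by about $\nabla g(w)\cdot v$, and so reweights that angle by $\exp\{\nabla g(w)\cdot v\}$. By strict convexity, the weight is largest when $w$ is the angle of $v$, and it is sharply peaked there if $v$ is long. We let $\delta$ equal a large value $M$ on most of the line, and $s_iM$ on rare intervals. The displacements $(s_iM,M)$ and $(M,s_iM)$ then create peaks at chosen angles, with masses set by the frequencies of the intervals. Strict convexity also makes the unwanted displacements $(s_iM,s_jM)$ negligible.

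**Remark 1.** The last assertion of Proposition 1 cannot be improved to bounded $\delta$. Suppose that $\log\ell$ is bounded and $0\le\delta\le C$. Then $R\le R_0+C$ everywhere, and $R\ge R_0-C$ when $W_0\in[1/3,2/3]$ and $R_0$ is large. By (3.1), any limit satisfies $J\le CJ_0$ as measures.

### 3.3 Examples

**Example 1** (Gaussian copula). Let $(Z_1,Z_2)$ be standard Gaussian with correlation $\rho\in(0,1)$, and let $\|\cdot\|$ be its Mahalanobis norm. Take a smooth, strictly increasing $h_0>0$ with $h_0(z)\ge z$, and $h_0(z)=z$ for $z\ge1$. Put $X_0=h_0(Z_1)^2/2$, $Y_0=h_0(Z_2)^2/2$ and
$$g(x,y)=\{x+y-2\rho(xy)^{1/2}\}/(1-\rho^2).$$
Conditions 1 and 2 hold. For (3.1), take the law of the radius and angle of $(Z_1^2/2,Z_2^2/2)$ restricted to $\{Z_1,Z_2>0\}$, so that $\beta=0$ and $\ell$ is constant. Under $J_0$, both $w$ and $w_1$ are non-constant analytic functions of a uniform variable on a compact interval. This gives Condition 4.

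The two laws in Condition 3 differ only through the event $\{\min(Z_1,Z_2)<1\}$. Suppose that $Z_2<1$. For large $z$, the norm $\|(z,y)\|$ decreases in $y\in[0,1]$. Hence, for large $r$, either radius can exceed $r$ only if
$$0<Z_2<1,\ \ \|(Z_1,Z_2)\|^2>2r,\qquad\text{or}\qquad Z_2\le0,\ \ \frac{Z_1-\rho Z_2}{(1-\rho^2)^{1/2}}>(2r)^{1/2}.$$
Both events have probability $O(r^{-1/2}e^{-r})$, so Condition 3 holds.

Now apply Proposition 1 and set $h(z)=[2T\{h_0(z)^2/2\}]^{1/2}$. Taking square roots replaces $g$ by $\|\cdot\|$ and $a(r)$ by $1/r$, and changes the angle by a homeomorphism that preserves symmetry. Thus every symmetric $J$ is the limit for some pair $\{h(Z_1),h(Z_2)\}$. By (3.2), $h(z)-z$ and all its derivatives tend to zero as $z\to\infty$.

**Example 2** (Inverted extreme value copulas). Let $\mathsf P(X_0>x,Y_0>y)=e^{-g(x,y)}$, where the Pickands function $k$ is symmetric, strictly convex and twice continuously differentiable on $(0,1)$. This includes the inverted logistic and inverted Hüsler–Reiss copulas with interior parameter values. Writing $g_1,g_2\in(0,1]$ for the partial derivatives of $g$, the density of $(R_0,W_0)$ is
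$$e^{-r}\left\{r\,\frac{g_1g_2}{k^2}+\frac{w(1-w)k''}{k}\right\}.$$
The second term is integrable in $w$, so Condition 3 holds with $\beta=1$, constant $\ell$ and $J_0(\mathrm dw)\propto g_1g_2k^{-2}\mathrm dw$. Since $\mathrm dw_1/\mathrm dw=g_2/k^2$, both $w$ and $w_1$ have bounded densities.

Wadsworth et al. (2017, Example 2) obtain the limit $J_0$ in exponential margins. Proposition 1 gives every other symmetric limit, in smooth margins whose hazard rate tends to one.

**Example 3** (Asymptotic dependence). Let $R_0$ be standard exponential and independent of a uniform $W_0$, and let $g(x,y)=(x^2+y^2)^{1/2}+|x-y|$. Here $w_1$ is piecewise monotone with derivative bounded away from zero, so Conditions 1–4 hold. Proposition 2 of Engelke et al. (2019), applied to the norm $g/\sqrt2$, gives $\chi=1-2^{-1/2}$. Proposition 1 thus applies in both dependence classes.

## 4 Unattainable limits

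### 4.1 Polynomial imbalance

For a positive continuous function $L$, consider the density
$$f(x,y)\propto\begin{cases}L(r)e^{-r},&1/2<y/x<2,\\ e^{-r},&\text{otherwise},\end{cases}\qquad r=(x^2+y^2)^{1/2},\quad x,y>0. \tag{4.1}$$
If $L(r)\to0$, then (1.1) holds in these margins with the Euclidean norm, but $J$ has a gap on $(1/3,2/3)$. If $L$ is slowly varying, Conditions 1–4 hold with $\beta=1$, so a change of margins can fill the gap and make $J$ uniform. This is so even when $L(r)=r^{-1/\log\log r}$ for large $r$. It fails for every fixed negative power.

**Proposition 2.** *Let $\varepsilon>0$ and $L(r)=(1+r)^{-\varepsilon}$. For the copula of (4.1), there is no common margin $F$, gauge $g$ and $\lambda\in\mathbb R$ for which (1.1) holds with a limit $J$ having support $[0,1]$.*

No smoothness of $F$ is assumed, and $g$ need not be symmetric, monotone or convex. In particular, slow variation in Condition 3 cannot be replaced by regular variation with an index that depends on the angle, however narrow the range of that index.

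### 4.2 Flat gauges

Independent standard exponential variables with $g(x,y)=x+y$ satisfy Conditions 1, 3 and 4. The following asymptotic form of Lukacs' theorem shows that Condition 2 cannot be weakened to convexity.

**Proposition 3.** *Let $X,Y$ be independent, identically distributed and positive. Suppose that (1.1) holds with $g(x,y)=x+y$, and that $J$ is non-degenerate with mass in $(0,1)$. Then $J$ is $\mathrm{Beta}(\alpha,\alpha)$ for some $\alpha>0$.*

Apply this to $(X^2,Y^2)$. For the Gaussian copula with its Mahalanobis norm, the non-degenerate limits with interior mass then form a one-parameter family at $\rho=0$. For each $\rho\in(0,1)$, they are restricted only by symmetry.

## 5 Extensions and discussion

Under Conditions 1–4, the distribution $J$ adds no information about the copula to that in $\lambda=0$ and $g$, unless the margins are also specified. Example 2 shows that it is not enough to specify their hazard rate asymptotically. By contrast, our transformations satisfy $T(x)\sim x$ and leave the limiting shape of scaled samples unchanged. This supports the use of the gauge as the summary of dependence in light-tailed margins.

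These conclusions concern the limit assumption. They do not affect the parametric model fitted by Wadsworth et al. (2017), whose margins are fixed by its parameters. Convergence in our construction may be very slow, and we make no claim about finite thresholds.

We have treated only exchangeable pairs. With a common margin and an asymmetric gauge, the displacements $(s_iM,M)$ and $(M,s_iM)$ are equally frequent but carry different weights, so the construction does not apply as it stands. We do not know the set of attainable limits in that case, or in more than two dimensions.

## A Auxiliary results and proofs

### A.1 Proof of Proposition 1

Write $\nabla g(w)=\{g_1(w),g_2(w)\}$ for the gradient of $g$ on the ray with angle $w$. It exists for all but countably many $w$, and hence $J_0$-almost everywhere. If $v\ge0$ has angle $w'$, then
$$\nabla g(w)\cdot v=g(v)-(v_1+v_2)B(w',w),\qquad B(w',w)=k(w')-k(w)-(w'-w)k'(w). \tag{A.1}$$
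Convexity gives $B(w',w)\ge k(w)+k(w')-2k\{(w+w')/2\}$. Thus $B\ge0$, and by Condition 2, $B$ is bounded away from zero when $|w-w'|$ is. Also $B(w',w)\to0$ as $w\to w'\in(0,1)$.

For $s,s'>1$ we have
$$g(s,1)>g(1,1),\qquad g(s,s')+g(1,1)<g(s,1)+g(1,s'). \tag{A.2}$$
The first inequality holds because $k$ is smallest at $1/2$. For the second, note that $g_1=k+(1-w)k'$ is strictly increasing in $w$, and integrate $\partial_xg(x,s')<\partial_xg(x,1)$ over $1<x<s$.

Finally, Condition 3 implies that $\sup_w|\log\ell(r,w)|=o(\log r)$.

#### A.1.1 The effect of a displacement

Divide $[0,\infty)$ into blocks $[n^5,(n+1)^5)$, $n\ge0$. Let $0\le b_n=o(\log n)$, with $b_n=0$ for $n<n_0$, and let $\delta_0$ equal $b_n$ on the $n$th block. Define $\delta$ by changing $\delta_0$ on each interval $[n^5,n^5+n^{7/2}]$, where it passes from $b_{n-1}$ to $b_n$ along a rescaled copy of a fixed smooth monotone step function. Then (3.2) holds, and $|\delta'|\le1/2$ if $n_0$ is large.

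Let $(R,W)$ be the radius and angle of $\{T(X_0),T(Y_0)\}$. For continuous $\xi:[0,1]\to[1,2]$, put
$$v_r(w)=\{\delta_0(rw_1),\delta_0(rw_2)\},\qquad G_r(\xi)=\int\xi(w)\,e^{\nabla g(w)\cdot v_r(w)}\ell(r,w)\,J_0(\mathrm dw).$$
By (A.1), the integrand is at most $r^{o(1)}$, uniformly in $w$.

**Lemma 1.** *As $r\to\infty$, uniformly for $z$ in bounded sets,*
$$\mathsf E\{\xi(W);R>r+z\}=r^\beta e^{-r-z}\bigl[\{1+o(1)\}G_r(\xi)+o(1)\bigr].$$

*Proof.* Subadditivity of $g$ gives $R\le R_0+o(\log R_0)$. On $\{R>r+z\}$ we therefore have $R_0\ge r-o(\log r)$, and $W-W_0\to0$ uniformly. We may replace the law of $(R_0,W_0)$ by (3.1), and discard $\{R_0>r+\log r\}$, at a cost of $o(r^\beta e^{-r})$. At the same cost, we may remove from both sides any set of angles with $J_0$-measure $O(r^{-c})$. Condition 4 allows us to remove the following three sets.

(i) The angles with $\min(w,1-w)<r^{-1/4}$.

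(ii) The angles for which $rw_1$ or $rw_2$ is within $r^{3/4}$ of a block endpoint. There are $O(r^{1/5})$ relevant endpoints, so $w_1$ or $w_2$ lies in a set of Lebesgue measure $O(r^{-1/20})$.

(iii) The remaining angles with $k'(w+r^{-3/4})-k'(w-r^{-3/4})>r^{-1/4}$. Since $k$ is bounded and convex, $|k'|=O(r^{1/4})$ on the relevant range. The integral of this difference over $w$ is thus $O(r^{-1/2})$, and the set has Lebesgue measure $O(r^{-1/4})$.

For any other angle $W_0=w$, and $|R_0-r|\le\log r$, removal of (ii) ensures that $(X,Y)=R_0(w_1,w_2)+v_r(w)$. Hence $|W-w|=O(r^{-1}\log r)$, and removal of (iii) gives $B(W,w)\le|W-w|r^{-1/4}$. Applying (A.1) to the vector $(X,Y)$ yields
$$R=R_0+\nabla g(w)\cdot v_r(w)+O(r^{-1/4}\log r).$$
Now integrate (3.1) in $s$ over $r+z-\nabla g(w)\cdot v_r(w)+o(1)<s\le r+\log r$. Uniformly in $w$, the result is
$$r^\beta e^{-r-z}\ell(r,w)\bigl[\{1+o(1)\}e^{\nabla g(w)\cdot v_r(w)}+O(1/r)\bigr],$$
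and this remains true if the range is empty. Integration against $\xi\,\mathrm dJ_0$ completes the proof. ∎

#### A.1.2 Sizes and frequencies of the displacements

Let $\Delta_w$ be the unit mass at $w$. Choose $\omega_1,\omega_2,\ldots\in(1/2,1)$ such that
$$\frac1{2n}\sum_{i=1}^n(\Delta_{\omega_i}+\Delta_{1-\omega_i})\to J\quad\text{weakly}. \tag{A.3}$$
To do so, take a typical independent sample from the law of $\max(w,1-w)$ under $J$, and move its $i$th term by at most $1/i$ into $(1/2,1)$. Put $s_0=1$, $s_i=\omega_i/(1-\omega_i)>1$ for $i\ge1$, and $\omega_{ij}=s_i/(s_i+s_j)$.

Choose an increasing unbounded function $M(r)$, concave in $\log r$, such that
$$M(r)=o(\log r),\qquad \sup_w|\log\ell(r,w)|=o\{M(r)\}.$$
One choice is the least concave majorant, in the variable $\log r$, of $[\{1+\sup_w|\log\ell(r,w)|\}\log r]^{1/2}$. If $\log\ell$ is bounded, $M$ may grow as slowly as we wish. The slope of $M$ in $\log r$ tends to zero, so
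$$M(x)-M(r)=o\{|\log(x/r)|\},\qquad x,r\to\infty. \tag{A.4}$$

For $i,j\ge0$, define
$$Q_{ij}(r)=\int e^{M(r)\{s_ig_1(w)+s_jg_2(w)\}}\ell(r,w)\,J_0(\mathrm dw),\qquad q_i(r)=\frac{Q_{00}(r)}{Q_{i0}(r)}.$$
Symmetry gives $Q_{ij}=Q_{ji}$. By (A.1) and the full support of $J_0$,
$$\log Q_{ij}(r)=M(r)\{g(s_i,s_j)+o(1)\}, \tag{A.5}$$
and the complement of any neighbourhood of $\omega_{ij}$ contributes a fraction $O(e^{-cM(r)})$ of the integral. Near $\omega_{ij}$ the gradient is bounded. Thus (A.4) and Condition 3 show that $Q_{ij}$ and $q_i$ are slowly varying. From (A.2) and (A.5), $q_i(r)\to0$ for $i\ge1$, and
$$\frac{q_iq_jQ_{ij}}{Q_{00}}=\frac{Q_{00}Q_{ij}}{Q_{i0}Q_{0j}}\ \begin{cases}=1,&ij=0,\\ \to0,&i,j\ge1.\end{cases} \tag{A.6}$$

Let $x$ and $y$ be the left endpoints of the blocks containing $rw_1$ and $rw_2$. On the set $\{\min(w_1,w_2)\ge r^{-1/2}\}$, define the measure
$$A_{ij}^r(\mathrm dw)=\frac{q_i(x)q_j(y)}{Q_{00}(r)}\,e^{s_iM(x)g_1(w)+s_jM(y)g_2(w)}\,\ell(r,w)\,J_0(\mathrm dw).$$

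**Lemma 2.** *For fixed $i,j$, as $r\to\infty$, $A^r_{ij}$ converges weakly to $\Delta_{\omega_{ij}}$ if $ij=0$, and to zero otherwise.*

*Proof.* Fix a compact neighbourhood of $\omega_{ij}$ in $(0,1)$. On it, replacing $x$ and $y$ by $r$ changes the density by a factor $1+o(1)$, by (A.4) and slow variation. The restriction of $A^r_{ij}$ to this neighbourhood therefore has the stated limit, by (A.6).

Next consider the angles with $\min(w_1,w_2)<e^{-KM(r)}$, for a constant $K$. They have $J_0$-measure $O(e^{-cKM(r)})$, by Condition 4. By (A.1), the density of $A^r_{ij}$ with respect to $J_0$ is at most $e^{CM(r)}$, with $C$ independent of $K$. For large $K$, their contribution tends to zero.

For the remaining angles, (A.4) gives $M(x),M(y)=M(r)\{1+o(1)\}$ uniformly. By (A.5), $q_i(x)q_j(y)=q_i(r)q_j(r)e^{o\{M(r)\}}$. The angle of the vector $\{s_iM(x),s_jM(y)\}$ tends to $\omega_{ij}$, while $w$ stays away from $\omega_{ij}$. Hence (A.1) bounds the exponent by $M(r)\{g(s_i,s_j)-c\}$. By (A.5) and (A.6), these angles also contribute $o(1)$. ∎

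#### A.1.3 Construction of the margins

Choose a non-decreasing integer-valued function $\nu(r)\to\infty$, growing so slowly that, as $r\to\infty$:

(a) $\nu(r^3)\le\nu(r)+1$ eventually;

(b) $\sum_{i=1}^{\nu(r)}q_i(r)\to0$ and $M(r)\max_{i\le\nu(r)}s_i=o(\log r)$;

(c) the sum over $i,j\le\nu(r)+1$ of the bounded Lipschitz distances between $A^r_{ij}$ and its limit tends to zero.

This is possible because (b) and (c) hold for each constant $\nu$, and the quantities $q_i$ and $A^r_{ij}$ do not depend on $\nu$. If $\log\ell$ is bounded, we can also keep $M(r)\max_{i\le\nu(r)}s_i$ eventually below any prescribed function tending to infinity.

Now choose the $b_n$, $n\ge n_0$, independently at random. With $x=n^5$, let $b_n=s_iM(x)$ with probability $q_i(x)$ for $1\le i\le\nu(x)$, and let $b_n=M(x)$ with the remaining probability, which tends to one. By (b), $b_n=o(\log n)$ uniformly over realizations. Write $\mathsf E_b$ and $\mathsf P_b$ for expectation and probability over this choice, and let $\xi(w)=1+w^m$ for an integer $m\ge0$.

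The angles for which $\min(w_1,w_2)<r^{-1/2}$, or for which $rw_1$ and $rw_2$ share a block, have $J_0$-measure $O(r^{-c})$. They contribute $o(1)$ to $\mathsf E_bG_r(\xi)$, whether or not the two components of $v_r(w)$ are treated as independent. For all other angles these components are independent. By (a), $\nu(x)$ and $\nu(y)$ differ from $\nu(r)$ by at most one when $\min(w_1,w_2)\ge r^{-1/2}$. Since $Q_{00}(r)\to\infty$,
$$\{1-o(1)\}\sum_{i,j\le\nu(r)-1}\int\xi\,\mathrm dA^r_{ij}-o(1)\ \le\ \frac{\mathsf E_bG_r(\xi)}{Q_{00}(r)}\ \le\sum_{i,j\le\nu(r)+1}\int\xi\,\mathrm dA^r_{ij}+o(1).$$
Lemma 2, (c) and (A.3) now give
$$\mathsf E_bG_r(\xi)\sim2\nu(r)Q_{00}(r)\int\xi\,\mathrm dJ. \tag{A.7}$$

We use the inequality of McDiarmid (1989): if changing the $n$th of finitely many independent variables changes a function $G$ by at most $c_n$, then $\mathsf P(|G-\mathsf EG|>1)\le2\exp(-2/\sum c_n^2)$. For $G_r(\xi)$ we may take
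$$c_n=r^{o(1)}J_0\{w:rw_1\text{ or }rw_2\text{ lies in block }n\}.$$
Then $\sum c_n\le r^{o(1)}$. The relevant blocks have length $O(r^{4/5})$, so Condition 4 gives $\max c_n=O(r^{-c})$. Hence $\mathsf P_b\{|G_r(\xi)-\mathsf E_bG_r(\xi)|>1\}\le2\exp(-r^c)$ for large $r$.

By the Borel–Cantelli lemma, there is a realization of $(b_n)$ for which $G_r(\xi)$ itself satisfies (A.7) along the integers, for every $m$. Fix this realization. Lemma 1 gives
$$\mathsf E\{\xi(W);R>r+z\}\sim2\nu(r)Q_{00}(r)\,r^\beta e^{-r}\,e^{-z}\int\xi\,\mathrm dJ$$
along the integers, uniformly for bounded $z$. Apply this at $\lfloor r\rfloor$ and take ratios. For real $r\to\infty$ and $z\ge0$ we obtain
$$\mathsf E\{\xi(W);R>r+z\mid R>r\}\to e^{-z}\int\xi\,\mathrm dJ.$$
Convergence of moments on $[0,1]$ implies weak convergence, so (1.1) holds. ∎

### A.2 Proof of Proposition 2

Let $(X_0,Y_0)$ have density (4.1), and put $U=X_0^2$ and $V=Y_0^2$. Direct integration gives the following facts.

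(i) For $t\ge1$, $\mathsf P(U+V>t)\le Ct^{1/2}e^{-\sqrt t}$.

(ii) For $u+v\ge1$, the probability that $(X_0,Y_0)$ lies in the unit square with lower left corner $(\sqrt u,\sqrt v)$ is at least $c(u+v)^{-\varepsilon/2}e^{-\sqrt{u+v}}$.

(iii) We have $\mathsf P(X_0>x)\sim Cx^{1/2}e^{-x}$. Given $\max(U,V)>t$, the variable $\min(U,V)/\sqrt t$ has a limiting $\chi^2_1$ distribution.

For (iii), expand $(x^2+y^2)^{1/2}=x+y^2/(2x)+o(1)$ for $y=O(x^{1/2})$ and use dominated convergence. By (i) and (iii), the copula is asymptotically independent.

A pair with this copula and margins $F$ can be written as $(X,Y)=\{\tau(U),\tau(V)\}$, where $\tau$ is non-decreasing and right-continuous. Put $p(x)=\inf\{u:\tau(u)>x\}$, so that $\{X>x\}=\{U>p(x)\}$ almost surely. Suppose that (1.1) holds with a fully supported $J$. We determine $\tau$ first to leading order and then more precisely, and finally obtain a contradiction.

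#### A.2.1 The gauge and the leading order of the margins

**Lemma 3.** *For some $\gamma>0$, $g(x,y)$ is proportional to $(x^\gamma+y^\gamma)^{1/\gamma}$, and $S=\tau^\gamma$ is regularly varying with index one.*

*Proof.* We use standard consequences of a generalized Pareto limit (Resnick, 1987, Chapter 1). The variable $R$ has no atom at its upper endpoint. If this endpoint is infinite, the tail of $R$ is either regularly varying ($\lambda>0$) or rapidly varying ($\lambda=0$). Let $m$ be the largest value of $w_1$ on the unit arc.

Suppose first that $F$ has bounded support, and let $r^*$ be the upper endpoint of $R$. The support of $(X,Y)$ is $(\operatorname{supp}F)^2$. It lies in $\{g\le r^*\}$, and it contains the arc $\{g=r^*\}$ because $J$ has full support. Projection on the first axis gives $\operatorname{supp}F=[0,mr^*]$, so $g$ is proportional to the maximum norm. As there is no atom at the endpoint, (iii) then gives $W\to1/2$ in conditional probability. This contradicts full support, so $F$ has unbounded support.

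For $0<m'<m$ and large $x$, full support of $J$ gives
$$c\,\mathsf P(R>x/m')\le\mathsf P(X>x)\le\mathsf P(R>x/m),\qquad \mathsf P(X>x,Y>x)\ge c\,\mathsf P(R>Cx).$$
If $\lambda>0$, these bounds contradict asymptotic independence. Thus $\lambda=0$, and the bounds show that the tail of $F$ is rapidly varying. By (iii), $p(ax)^{1/2}-p(x)^{1/2}\to\infty$ for every $a>1$.

We next exclude $g=\max$, and hence its multiples. In this case, given $R>r$, we have $R/r\to1$ in probability, and by (iii), $p(r)^{2/5}<\min(U,V)<p(r)^{3/5}$ with probability tending to one. For large $r$, mass of $J$ near $1/2$ then forces $p(r/2)\le p(r)^{3/5}$, while mass near $0$ forces $p(r/4)\ge p(r)^{2/5}$. The first inequality, used twice, gives $p(r/4)\le p(r)^{9/25}$, which contradicts the second.

Put $\psi(r)=\{\log\mathsf P(R>r)\}^2$. For $w\in(0,1)$ and $a>1$,
$$\{1+o(1)\}\{p(rw_1/a)+p(rw_2/a)\}\le\psi(r)\le\{1+o(1)\}\{p(arw_1)+p(arw_2)\}. \tag{A.8}$$
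For the left inequality, full support gives $\mathsf P(R>r)\le C\,\mathsf P(X>rw_1/a,Y>rw_2/a)$, and we apply (i). For the right inequality, the box $(arw_1,a'rw_1]\times(arw_2,a'rw_2]$ lies in $\{g>r\}$ when $a'>a$ is close to $a$. On the scale of $(X_0,Y_0)$ its sides eventually exceed one, so (ii) applies. We also have $\psi(r)\le\{1+o(1)\}p(mr)$, by (iii).

Since $\max(w_1,w_2)$ is not constant, applying (A.8) at two angles gives $p(a''r)\le3p(r)$ for some $a''>1$ and all large $r$. By Helly's theorem, any sequence $r\to\infty$ has a subsequence along which $p(rx)/p(r)\to q(x)$ and $\psi(rx)/p(r)\to\Psi(x)$ at continuity points, where $q$ and $\Psi$ are positive, finite and non-decreasing. For each $w\in(0,1)$, and all but countably many $x$,
$$q(xw_1)+q(xw_2)=\Psi(x)\le q(mx). \tag{A.9}$$
This is a version of the classical equation for homogeneous means (Hardy et al., 1952, Chapter 3), which we solve directly.

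Let $(m_0,0)$ and $(m_1,m_1)$ lie on the unit arc. At $w=1/2$, (A.9) gives $2q(m_1x)\le q(mx)$, so $q(0+)=0$. Letting $w\to1$ then gives $q(m_0x)=\Psi(x)=2q(m_1x)$ almost everywhere. Hence $m_0>m_1$ and $q(x)=x^\gamma P(\log x)$, where $\gamma=\log2/\log(m_0/m_1)$ and $P$ is positive and, up to a null set, periodic.

If $P$ has a non-zero Fourier coefficient at frequency $\theta$, then (A.9) gives
$$w_1^{\gamma+i\theta}+w_2^{\gamma+i\theta}=m_0^{\gamma+i\theta}\qquad\text{for all }w\in(0,1).$$
Taking $\theta=0$ identifies $g$. For $\theta\ne0$, the left side has modulus less than $w_1^\gamma+w_2^\gamma=m_0^\gamma$ for some $w$. So $P$ is constant and $q(x)=x^\gamma$. This limit does not depend on the subsequence. Therefore $p$ is regularly varying with index $\gamma$, and its generalized inverse $\tau$ has index $1/\gamma$. ∎

Put $\Theta=U/(U+V)$. By Lemma 3 and monotonicity, $S(tx)/S(t)\to x$ uniformly on bounded sets. Hence $S(U)/\{S(U)+S(V)\}-\Theta\to0$ uniformly as $U+V\to\infty$. For every open interval $I\subset(0,1)$, there is therefore $c_I>0$ such that
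$$\mathsf P\{\Theta\in I,\ S(U)+S(V)\ge\sigma\}\ge c_I\,\mathsf P\{S(U)+S(V)\ge\sigma\}\quad\text{for all large }\sigma. \tag{A.10}$$

#### A.2.2 A finer bound on the margins

For large $t$, let $\alpha_tu+\alpha_t'$ be a supporting line, at $u=5t$, of the least concave majorant of $S$ on $[t,9t]$. Put
$$D(u)=\{S(u)-\alpha_t'\}/\alpha_t-u.$$
Regular variation gives $\alpha_t\sim S(t)/t$ and $\alpha_t'=o\{S(t)\}$. Thus $D=o(t)$ uniformly on $[0,Ct]$, for any $C$. By construction, $D\le0$ on $[t,9t]$.

**Lemma 4.** *There is a constant $C_0$ such that, for every open interval $K\subset(1,9)$ and all large $t$, some $u\in tK$ has $D(u)\ge-C_0\sqrt t\log t$.*

*Proof.* Let $e_t=C\sqrt t\log t$ with $C$ large, and let $u,v\in[t,9t]$. By (i) and (ii),
$$\mathsf P(U+V>u+v+e_t)=o\bigl[\mathsf P\{S(U)+S(V)\ge S(u)+S(v)\}\bigr],$$
uniformly in $u,v$. By (A.10), for each fixed $I$ and large $t$, there is a pair $(u',v')$ with
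$$u'/(u'+v')\in I,\qquad u'+v'\le u+v+e_t,\qquad S(u')+S(v')\ge S(u)+S(v).$$
Regular variation forces $u'+v'=u+v+o(t)$. Using finitely many short intervals $I$, we can therefore place $u'/t$ within any fixed distance of any point $x$ of $(0,(u+v)/t)$. Suppose that $x$ and $(u+v)/t-x$ stay in a compact subset of $(1,9)$. Then we may take $u',v'\in[t,9t]$, and since $D(v')\le0$,
$$D(u')\ge D(u)+D(v)-e_t. \tag{A.11}$$

The function $S$ is upper semicontinuous, so the supporting line touches its graph at points $u_-\le5t\le u_+$ of $[t,9t]$, possibly equal. Write their mean as $\bar xt$, where $\bar x\in[3,7]$. We apply (A.11) three times. The pair $(u_-,u_+)$ gives a point near $(\bar x+5)t/2$ with $D\ge-e_t$. Two copies of that point give a point near $5t$ with $D\ge-3e_t$. Two copies of this last point give a point of $tK$ with $D\ge-7e_t$. ∎

#### A.2.3 The contradiction

Let $\mu_t$ be the measure on $(1,9)^2$ with density
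$$\exp\bigl[\zeta^{1/2}-\{t(x+y)\}^{1/2}\bigr]\le1,\qquad \zeta=t(x+y)+D(tx)+D(ty).$$
As $S$ is non-decreasing, $D$ falls by at most one over an interval of unit length. Lemma 4 thus gives $\mu_t(O)\ge t^{-C_1}$ for each non-empty open set $O$ and all large $t$, with $C_1>0$ independent of $O$. Taking limits in $t$ along a fixed free ultrafilter on the integers, define
$$\Phi(O)=\lim\frac{\log\mu_t(O)}{\log t}\in[-C_1,0],\qquad \phi(z)=\inf\{\Phi(O):O\text{ open},\ z\in O\}.$$
For $z=(x,y)$, put $\epsilon(z)=\varepsilon/2$ if $1/4<y/x<4$, and $\epsilon(z)=0$ otherwise.

*Claim 1: off the rays $y/x=1/4$ and $y/x=4$, the function $\phi(z)-\epsilon(z)$ depends only on $x+y$.*

For open intervals $K$ and $I$, let $\Gamma(K,I)=\{(x,y):x+y\in K,\ x/(x+y)\in I\}$ and
$$N_t(K,I)=\int_{tK}e^{\sqrt s}\,\mathsf P\{\Theta\in I,\ U+V+D(U)+D(V)\ge s\}\,\mathrm ds.$$
Take intervals $K_0,K,K_1$, each containing the closure of the preceding one, such that the corresponding cells $\Gamma$ are small neighbourhoods of $z$. On these cells, the density of $(U,V)$ at $(tx,ty)$ is of exact order $t^{-1-\epsilon(z)}e^{-\sqrt{t(x+y)}}$.

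Integrate first in $s$. The integral of $e^{\sqrt s}$ over $tK\cap(0,\zeta]$ is at most $C\sqrt t\,e^{\sqrt\zeta}$. It is at least $c\sqrt t\,e^{\sqrt\zeta}$ when $x+y\in K_0$, because $D=o(t)$. Points with $x+y$ below $K_1$ contribute nothing for large $t$, and those above $K_1$ contribute $O(e^{-c\sqrt t})$, by (i). Therefore
$$c\,t^{3/2-\epsilon(z)}\mu_t\{\Gamma(K_0,I)\}\le N_t(K,I)\le C\,t^{3/2-\epsilon(z)}\mu_t\{\Gamma(K_1,I)\}+O(e^{-c\sqrt t}).$$

Let $z'$ be another point off the rays with the same coordinate sum, and let $I'$ be a short interval around its angle. By (A.10), $N_t(K,I)\le CN_t(K,I')$. Hence
$$\Phi\{\Gamma(K_0,I)\}-\epsilon(z)\le\Phi\{\Gamma(K_1,I')\}-\epsilon(z').$$
Shrinking the cells, and then exchanging $z$ and $z'$, proves the claim.

*Claim 2: for squares of side $h$ in $(1,9)^2$, and with $C$ independent of $h$,*
$$|\phi(x,y)+\phi(x+h,y+h)-\phi(x,y+h)-\phi(x+h,y)|\le Ch. \tag{A.12}$$

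Put $d(x)=D(tx)/(2\sqrt t)\le0$. The logarithm of the density of $\mu_t$ is
$$\{d(x)+d(y)\}\{(x+y)^{-1/2}+o(1)\},$$
uniformly, and the second factor exceeds $1/5$ for large $t$. Replacing $d$ by $\tilde d=\max(d,-6C_1\log t)$ changes the density by at most $t^{-6C_1/5}$, and so leaves $\Phi$ unchanged.

On a square of side $3h$, the second factor equals a constant $c_*$ up to an error $O(h)+o(1)$. Since $|\tilde d|\le6C_1\log t$, the modified density there is
$$e^{c_*\tilde d(x)}\,e^{c_*\tilde d(y)}\,t^{O(h)+o(1)}.$$
For short intervals $E,E'$ around $x,x+h$, and $H,H'$ around $y,y+h$, this product form gives
$$\Phi(E\times H)+\Phi(E'\times H')-\Phi(E\times H')-\Phi(E'\times H)=O(h).$$
Shrinking the intervals proves the claim.

Finally, apply (A.12) at $(x,y)=(2,8-h/2)$ and at $(x,y)=(5,5-h/2)$, for small $h$. Corresponding corners of the two squares have equal coordinate sums. All eight corners lie in the sector $1/4<y/x<4$, except $(2,8+h/2)$, which lies strictly outside it. By Claim 1, the two mixed differences of $\phi$ differ by exactly $\varepsilon/2$. Thus $\varepsilon/2\le2Ch$ for all small $h$, which is impossible. ∎

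### A.3 Proof of Proposition 3

If $X$ were bounded, $J$ would be concentrated at $1/2$, so $X$ is unbounded. Let $\Lambda(\theta)=\mathsf E(e^{\theta X})$ and $\theta^*=\sup\{\theta:\Lambda(\theta)<\infty\}\in[0,\infty]$.

We first show that $\Lambda(\theta^*)=\infty$ if $\theta^*<\infty$, by a truncation in the spirit of Foss and Korshunov (2007). Suppose that both are finite. Since $J$ has interior mass, there is $\eta>0$ such that $\mathsf P(R>r)\le C\,\mathsf P(R>r,\ \eta<W<1-\eta)$ for large $r$. The function $\varphi(x)=\exp\{\theta^*x+s\min(x,K)\}$, $s\ge0$, is non-decreasing and satisfies $\varphi(x+y)\le\varphi(x)\varphi(y)$. For large $r$, put $H(s)=\mathsf E\{\varphi(X);X>\eta r\}$. Then
$$H(s)\le e^{sr}H(0)+\mathsf E\{\varphi(R);R>r\}\le e^{sr}H(0)+CH(s)^2.$$
Fix $r$ with $0<H(0)<1/(9C)$. For $s\le r^{-1}\log2$, the inequality excludes $H(s)=3H(0)$. By continuity, $H(s)<3H(0)$ on this range, for every $K$. Letting $K\to\infty$ contradicts the definition of $\theta^*$.

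It follows that $\theta^*>0$, and that the law of $R$ weighted by $R^ne^{\theta R}$ escapes to infinity as $\theta\uparrow\theta^*$. These weights are increasing in $R$, and so are mixtures of indicators of events $\{R>r\}$. Hence (1.1) gives
$$\frac{\Lambda^{(i)}(\theta)\Lambda^{(j)}(\theta)}{(\Lambda^2)^{(i+j)}(\theta)}=\frac{\mathsf E\{W^i(1-W)^jR^{i+j}e^{\theta R}\}}{\mathsf E(R^{i+j}e^{\theta R})}\to m_{ij}:=\int w^i(1-w)^j\,\mathrm dJ(w)>0.$$
Symmetry and non-degeneracy give $m_{20}-m_{11}=\frac12\int(2w-1)^2\mathrm dJ(w)>0$. Write $m_{20}/m_{11}=1+1/\alpha$. As in Lukacs (1955), we obtain a differential relation, here in the limiting form
$$(\Lambda/\Lambda')'=1-\Lambda\Lambda''/\Lambda'^2\to-1/\alpha.$$
Since $\Lambda/\Lambda'>0$, this forces $\theta^*<\infty$. Since $\Lambda\to\infty$, the limit of $\Lambda/\Lambda'$ at $\theta^*$ is zero, and so $\Lambda'/\Lambda\sim\alpha/(\theta^*-\theta)$.

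Thus $\Lambda$ and $\Lambda^2$ are regularly varying in $\theta^*-\theta$, with indices $-\alpha$ and $-2\alpha$. All their derivatives are monotone. Repeated use of the monotone density theorem (Bingham et al., 1987, Section 1.7) gives
$$\Lambda^{(n)}/\Lambda\sim\alpha(\alpha+1)\cdots(\alpha+n-1)(\theta^*-\theta)^{-n},$$
and likewise for $\Lambda^2$ with $2\alpha$ in place of $\alpha$. Therefore $m_{n0}=\prod_{i=0}^{n-1}(\alpha+i)/(2\alpha+i)$, and these are the moments of $\mathrm{Beta}(\alpha,\alpha)$. ∎
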